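\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Braess-Sarazin relaxation for stabilized $Q_1-Q_1$ Stokes discretizations: inexact smoothing factors and multigrid convergence on periodic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study Braess-Sarazin relaxation, with a diagonal approximation of the velocity block, for the Poisson-stabilized and projection stabilized $Q_1-Q_1$ discretizations of the two-dimensional Stokes equations on uniform periodic grids. He and MacLachlan proved that the optimal local Fourier analysis smoothing factor is $1/3$ when the Schur complement equation is solved exactly, and asked whether Jacobi sweeps can replace this solve. We show that the optimal smoothing factor with $k$ sweeps is $1/3$ if and only if $k\ge2$. We then pass from smoothing to convergence. For exact relaxation with one fixed pair of optimal smoothing parameters, we determine the two-grid factor for every even number of relaxation steps. We also prove that the $W(1,1)$-cycle with rediscretization has contraction number at most $1/8$ on any number of levels. For the same parameters and rediscretization, the two-grid factor of the inexact $(1,1)$-cycle tends to $3/17$ and $1/3$ for the two discretizations as $k\to\infty$, whereas exact relaxation gives $1/9$ and $3/25$. A smaller coarse-grid stabilization makes both limits equal to the optimal value, $1/9$.
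\end{abstract}
\end{frontmatter}

\section{Introduction}

Finite-element discretizations of the Stokes equations lead to indefinite systems of saddle-point type \cite{ESW}. Monolithic multigrid methods solve these systems efficiently when the relaxation scheme and its parameters are well chosen. Braess-Sarazin relaxation (BSR) \cite{BS} replaces the velocity block by $\alpha$ times its diagonal and solves the resulting Schur complement equation for the pressure; the update may be given a weight $\omega$. Since this solve is global, one uses in practice inexact BSR (IBSR), for instance with a few weighted Jacobi sweeps on the Schur complement. We consider both variants for the Poisson-stabilized (PoSD) and projection stabilized (PrSD) $Q_1-Q_1$ discretizations. Throughout, the grids are two-dimensional, uniform, and periodic or infinite, and coarsening is by a factor of two.

Local Fourier analysis (LFA) \cite{TOS} is the usual tool for choosing such parameters. For these discretizations, He and MacLachlan \cite[Theorem 4.6]{HM19} proved that exact BSR has optimal smoothing factor $\frac13$, attained when $\omega/\alpha=\frac89$ and $\frac34\le\alpha\le\frac32$. Two questions remain. The first, posed in \cite[Section 4.3]{HM19}, is whether IBSR with Jacobi sweeps can match exact BSR. The smallest smoothing factors reported there for two sweeps are $0.366$ (PoSD) and $0.431$ (PrSD). The second is whether actual convergence factors can be proved. The smoothing factor ignores the coarse-grid correction, and the two-grid factors in \cite{HM19}, including the value $\frac19$ for $(1,1)$-cycles, come from sampling frequencies.

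Related results exist in other settings. For the marker-and-cell scheme, IBSR attains the smoothing factor $\frac35$ of exact BSR \cite{HM18}, and a similar agreement has been observed numerically for a mass-based variant \cite{He21}. Zulehner \cite{Z} proved a smoothing property for inexact schemes, which yields convergence with sufficiently many relaxation steps. The principle that a limited inner accuracy can preserve the outer rate goes back to Bank, Welfert and Yserentant \cite{BWY}. Numerical methods for optimizing two-grid factors are developed in \cite{BHMMW}. To our knowledge, neither question has been answered for the stabilized discretizations.

Our conclusions are as follows. For both discretizations, IBSR with $k$ Jacobi sweeps has optimal smoothing factor $\frac13$ for every $k\ge2$ (Theorem \ref{thm:two}). For $k=1$, the optimum is $\frac12$ for PrSD and lies in $(0.407,\frac37]$ for PoSD (Theorem \ref{thm:one}). The remaining results use $\alpha=\frac98$ and $\omega=1$. For exact BSR with rediscretization and an even number of relaxation steps, the two-grid factor equals that of weighted Jacobi for the one-dimensional Poisson problem: $\frac19$ for two steps, $\frac5{81}$ for four, and so on. The only exception is PrSD with two steps, where it is $\frac3{25}$ (Theorem \ref{thm:TG}). The $W(1,1)$-cycle has contraction number at most $\frac18$ (Theorem \ref{thm:W}), and at most $\frac18+O(\varepsilon)$ with Schur complement solves of small relative error $\varepsilon$ (Theorem \ref{thm:eps}). In contrast, letting $k\to\infty$ does not recover the exact two-grid $(1,1)$ factor with rediscretization, although it does with a smaller coarse-grid stabilization (Theorem \ref{thm:limit}).

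Sections \ref{sec:disc} and \ref{sec:LFA} describe the discretizations and their symbols. Section \ref{sec:relax} contains the smoothing analysis. Sections \ref{sec:exact} and \ref{sec:inexact} treat convergence with exact and inexact solves, and Section \ref{sec:concl} concludes.

\section{Discretizations}\label{sec:disc}

We discretize $-\Delta\vec u+\nabla p=\vec f$, $\nabla\cdot\vec u=0$ by bilinear elements for both unknowns, on squares of side $h$. The system matrix is
\[
K=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix},
\]
where $A$ is the vector Laplacian and $B$ is the negative divergence. For PoSD, $C$ represents $\frac{h^2}{24}(\nabla p,\nabla q)$. For PrSD \cite{DB}, it represents $(p-\Pi_0p,q-\Pi_0q)$, where $\Pi_0$ is the $L_2$ projection onto piecewise constants. On periodic grids, all components are taken to have mean zero, so that $A$ and $C$ are positive definite. Rescaling the pressure allows us to set $h=1$.

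We use bilinear interpolation and its transpose, and consider two coarse-grid operators. The \emph{rediscretized} operator is $K$ on the mesh of size $2h$. The \emph{reduced} operator has the same $A$ and $B$ blocks, but its stabilization is $\frac{(2h)^2}{36}(\nabla p,\nabla q)$, for both PoSD and PrSD.

\section{LFA preliminaries}\label{sec:LFA}

\subsection{Definitions and notation}

Let $T^{\rm low}=[-\frac\pi2,\frac\pi2)^2$ and $T^{\rm high}=[-\frac\pi2,\frac{3\pi}2)^2\setminus T^{\rm low}$. A relaxation step has a $3\times3$ error-propagation symbol at each frequency $\bt$. A two-grid cycle with $\nu_1$ pre- and $\nu_2$ post-relaxation steps couples $\bt\in T^{\rm low}$ with its shifts by $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$. We number these four harmonics $j=0,1,2,3$. The eigenvalues of the two-grid symbol depend on $\nu_1,\nu_2$ only through $\nu=\nu_1+\nu_2$.

\begin{definition}
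The smoothing factor $\mu$ is the supremum over $T^{\rm high}$ of the spectral radius of the relaxation symbol, and $\mu_{\rm opt}$ is its infimum over the parameters. The two-grid factor $\rho$ is the supremum over $T^{\rm low}\setminus\{0\}$ of the spectral radius of the two-grid symbol.
\end{definition}

We use the same letter for an operator and its symbol when no confusion can arise.

\subsection{Fourier representation of the operators}

Put $x=\cos\theta_1$, $y=\cos\theta_2$, $L=x+y+2xy$ and $V=xy$. After a change of phase in the pressure, the symbols in \cite[Section 3.2]{HM19} become
\[
K=\begin{pmatrix}aI&g\\g^T&-c\end{pmatrix},\qquad a=\tfrac23(4-L),\qquad
g=\frac13\begin{pmatrix}(2+y)\sin\theta_1\\(2+x)\sin\theta_2\end{pmatrix},
\]
with $c=a/24$ for PoSD and $c=(7-L-3V)/36$ for PrSD. We write $b=|g|^2$, so that
\begin{equation}\label{eq:b}
9b=8+4L-3L^2+(8L-2)V-6V^2 .
\end{equation}
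We choose an orthonormal basis $\bn,\bm$ of $\mathbb R^2$ with $g=\sqrt b\,\bm$.

Set $\beta=\frac1{24}$ for PoSD and $\beta=\frac1{12}$ for PrSD. For PrSD, $c=\frac a{24}+\frac{1-xy}{12}=\frac a{12}-\frac{(1-x)(1-y)}{36}$. Hence, in both cases,
\begin{equation}\label{eq:c}
a/24\le c\le\beta a,\qquad c/|\bt|^2\to\beta\quad(\bt\to0).
\end{equation}

\begin{lemma}\label{lem:high}
The following hold on $T^{\rm high}$.
\begin{enumerate}
\item[(i)] The range of $a$ is $[2,4]$. For PrSD, $\frac19\le c\le\frac13$.
\item[(ii)] If $L>0$, then $V\le0$ and $b\ge\frac89$.
\item[(iii)] $9b\le\frac{10}7(6+L)-6\max(V,0)^2$.
\item[(iv)] $\frac19\le c+\frac b4\le\frac49$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, take $(x,y)\in[-1,0]\times[-1,1]$. Since $a$ and $c$ are bilinear, (i) follows from their values at the corners. In particular, $L\le1$.

If $V>0$, then $x,y<0$, and $L=x(1+y)+y(1+x)\le0$. Also, $1-L+3V=(1-x)(1-y)\ge0$. Thus $L>0$ implies $\frac{L-1}3\le V\le0$. Expression \eqref{eq:b} is concave in $V$, with endpoint values $8+2L-L^2\ge8$ and $8+4L-3L^2\ge8$. This proves (ii).

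We have $8+4L-3L^2\le\frac{10}7(6+L)$ for all $L$, since the difference has negative discriminant. If $V>0$ or $L\ge\frac14$, then $(8L-2)V\le0$, and (iii) follows. Otherwise, $V\le0$ and $L<\frac14$, and maximizing \eqref{eq:b} over $V$ gives $9b\le(49+16L)/6\le\frac{10}7(6+L)$.

The lower bound in (iv) follows from \eqref{eq:c} if $L\le0$ and from (ii) if $L>0$. For the upper bound, it suffices to treat PrSD, where
\[
16-36c-9b=\tfrac13(1-x)(1-y)+\big(x+y-\tfrac23\big)^2+2\big(x+y+xy-\tfrac13\big)^2\ge0.\qedhere
\]
\end{proof}

A subscript $j$ denotes evaluation at the $j$th harmonic of $\bt\in T^{\rm low}$. The interpolation symbols are
\[
t_0=\tfrac{(1+x)(1+y)}4,\quad t_1=\tfrac{(1-x)(1+y)}4,\quad t_2=\tfrac{(1+x)(1-y)}4,\quad t_3=\tfrac{(1-x)(1-y)}4 .
\]
We divide the restriction and coarse symbols by $4$, so that restriction also has symbols $t_j$. The coarse symbol $K_H$ then has entries
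\begin{equation}\label{eq:coarse}
\begin{aligned}
a_H&=\sum_jt_j^2a_j=\tfrac13\big[(1-x^2)(1+2y^2)+(1-y^2)(1+2x^2)\big],\\
g_H&=\tfrac12g(2\bt)=\tfrac13\big(x(1+2y^2)\sin\theta_1,\ y(1+2x^2)\sin\theta_2\big)^T,
\end{aligned}
\end{equation}
and $c_H=c(2\bt)$ (rediscretized) or $c_H=a_H/9$ (reduced). Since $a(2\bt)=4a_H$, we always have
\begin{equation}\label{eq:cH}
a_H/9\le c_H\le a_H/3 .
\end{equation}

\section{Inexact Braess-Sarazin relaxation}\label{sec:relax}

\subsection{Eigenvalues of the symbol}

Let $d=\frac83\alpha$, so that $\alpha\,{\rm diag}(A)=dI$, and let $S=C+BB^T/d$. Given a residual $(r_u,r_p)$, BSR computes
\begin{equation}\label{eq:BSR}
S\,\delta p=Br_u/d-r_p,\qquad\delta u=(r_u-B^T\delta p)/d,
\end{equation}
and adds $\omega(\delta u,\delta p)$ to the iterate. IBSR($k$) replaces the solve with $S$ by $k$ Jacobi sweeps of weight $\omega_J$, started from zero. Define
\begin{gather*}
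s=c+\frac bd,\qquad w=\frac{\omega_J}{{\rm diag}(S)},\qquad e=(1-ws)^k,\qquad Q=\frac{\omega(1-e)}s,\\
\gamma=\frac\omega d,\qquad\tau=\gamma a,\qquad v=\frac2\omega-\frac\tau{\omega^2}.
\end{gather*}
Exact BSR corresponds to $e=0$.

\begin{lemma}\label{lem:eig}
The relaxation symbol has eigenvalues $1-\tau$, $1-z_1$ and $1-z_2$, where $z_1,z_2$ are the roots of
\begin{align}
f(z)&=(z-\tau)(z-Qc)+\gamma Qb(1-vz)\label{eq:f1}\\
&=e\,z(z-\tau)+(1-e)(z-\omega)(z-z_*),\qquad z_*=\omega-(\omega-\tau)c/s.\label{eq:f2}
\end{align}
Both roots satisfy $|1-z|\le\mu$, for a given $\mu>0$, provided that
\begin{equation}\label{eq:SC}
f(1-\mu)\ge0,\qquad f(1+\mu)\ge0,\qquad f(1)\le\mu^2 .
\end{equation}
\end{lemma}

\begin{proof}
The $\bn$-component of the velocity error is multiplied by $1-\tau$. By \eqref{eq:BSR}, its $\bm$-component $u$ and the pressure error $p$ are mapped to
\begin{equation}\label{eq:map}
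p'=p-Q\big(\sqrt b\,(\tfrac ad-1)u+sp\big),\qquad u'=u-\gamma(au+\sqrt b\,p)+\tfrac{\sqrt b}d(p-p').
\end{equation}
The map $(u,p)\mapsto(u-u',p-p')$ has trace $\tau+Qc+\gamma Qbv$ and determinant $\gamma Q(ac+b)$, which gives \eqref{eq:f1}. This expression is affine in $e$. For $e=1$, it equals $z(z-\tau)$. For $e=0$, it vanishes at $\omega$ and has constant term $\omega z_*$. This gives \eqref{eq:f2}. Finally, a real quadratic $\zeta^2+k_1\zeta+k_0$ has both roots in the closed unit disc when $1\pm k_1+k_0\ge0$ and $k_0\le1$. Apply this to $f(1+\mu\zeta)/\mu^2$.
\end{proof}

\subsection{Two or more sweeps of Jacobi}

We first find an inner accuracy at which nothing is lost.

\begin{lemma}\label{lem:crit}
Let $\alpha=\frac32$, $\omega=\frac43$ and $\bt\in T^{\rm high}$. If $0\le e\le c/(c+s)$, then the relaxation symbol has spectral radius at most $\frac13$.
\end{lemma}

\begin{proof}
Here $\tau=a/3\in[\frac23,\frac43]$ and $z_*\ge\tau$. The hypothesis gives $e\le(1-e)c/s\le1-e$. By \eqref{eq:f2},
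\begin{align*}
f(\tfrac43)&=\tfrac43e(\tfrac43-\tau)\ge0,\\
f(\tfrac23)&=\tfrac23\big[(1-e)(z_*-\tfrac23)-e(\tau-\tfrac23)\big]\ge0,\\
9f(1)-1&=e(8-3a)-(1-e)(4-a)c/s\le e(4-2a)\le0 .
\end{align*}
Thus \eqref{eq:SC} holds with $\mu=\frac13$.
\end{proof}

\begin{theorem}\label{thm:two}
For PoSD and PrSD, and for every $k\ge2$, the optimal smoothing factor of IBSR($k$) is
\[
\mu_{\rm opt}=\min_{(\alpha,\omega,\omega_J)}\mu=\tfrac13 .
\]
It is attained with $\alpha=\frac32$, $\omega=\frac43$, and $w=\frac{72}{23}$ for $k=2$ or $w=\frac94$ for $k\ge3$.
\end{theorem}

\begin{proof}
The eigenvalue $1-\gamma a$ gives $\mu\ge\max(|1-2\gamma|,|1-4\gamma|)\ge\frac13$ for all parameters. For the stated ones, $d=4$, so $s\in[\frac19,\frac49]$ by Lemma \ref{lem:high}(iv), and $e\ge0$. Since $c\ge a/24\ge\frac1{12}$, Lemma \ref{lem:crit} applies once we show that
\[
\Phi(s):=(1+12s)(1-ws)^k\le1\quad\text{on }[\tfrac19,\tfrac49].
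\]
On $[\frac19,\frac1w)$, we have $\Phi'/\Phi\le\frac{36}7-kw<0$. For $k\ge3$, this gives $\Phi\le\frac73(\frac34)^3=\frac{63}{64}$. For $k=2$, $\Phi$ increases on $[\frac1w,\frac49]$, and the endpoint values are $\Phi(\frac19)=\frac{525}{529}$ and $\Phi(\frac49)=\frac{513}{529}$.
\end{proof}

\begin{remark}
For $\alpha=\frac32$, ${\rm diag}(S)$ is $\frac{17}{72}$ for PoSD and $\frac{23}{72}$ for PrSD. The weights for two sweeps are therefore $\omega_J=\frac{17}{23}$ and $\omega_J=1$, respectively.
\end{remark}

\subsection{One sweep of Jacobi}

The restriction $k\ge2$ cannot be removed.

\begin{theorem}\label{thm:one}
For IBSR(1), $\mu_{\rm opt}=\frac12$ for PrSD, and $0.407<\mu_{\rm opt}\le\frac37$ for PoSD.
\end{theorem}

\begin{proof}
Now $Q=\omega w$ is constant, and $\gamma,Q,\omega$ are independent parameters.

\emph{Lower bounds.} Suppose that $\mu<1$. At $(x,y)=(-1,-1)$, we have $b=0$ and $c=\frac19$, so $Q/9\ge1-\mu$. For PrSD, the point $(-1,1)$ gives $Q/3\le1+\mu$ in the same way, and hence $\mu\ge\frac12$. For PoSD, the product of the roots at $(0,\frac8{17})$ is $\frac{64}{51}\gamma Q\le(1+\mu)^2$. Since $2\gamma\ge1-\mu$, we obtain $(1+\mu)^2\ge\frac{96}{17}(1-\mu)^2$, so $\mu>0.4076$.

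\emph{Upper bound for PrSD.} Take $\gamma=\frac14$, $Q=\frac92$, $\omega=\frac{25}{13}$. Then $\tau=\frac{4-L}6\in[\frac12,1]$, $Qc\in[\frac12,\frac32]$, and $v=1.04-0.2704\tau$ exactly. We check \eqref{eq:SC} with $\mu=\frac12$. Both terms in \eqref{eq:f1} are nonnegative at $z=\frac12$.

With $U=x+y$ and $W=1+xy$, we have $|U|\le W\le2$ and
\[
(2+\tau)(5+L+3V)-9b=5(W-U)+\tfrac16\big(17U(U+W)+2W^2\big)\ge0 .
\]
The sign is clear for $U\ge0$, and for $U<0$ the right side is at least $5W-\frac38W^2$. Hence
\begin{align*}
8f(\tfrac32)&=(\tfrac32-\tau)(5+L+3V)-9b(0.56-0.4056\tau)\\
&\ge(5+L+3V)(0.38-0.7488\tau+0.4056\tau^2)\ge0,
\end{align*}
because the last quadratic has negative discriminant.

Next, $8f(1)=(1-\tau)(5-6\tau+3V)+9b(0.2704\tau-0.04)$. The function
\[
\Psi(\tau)=(1-\tau)(5-6\tau)+\tfrac{10}7(10-6\tau)(0.2704\tau-0.04)
\]
is convex, with $\Psi(\frac12)=1.952$ and $\Psi(\frac23),\Psi(1)<1.54$. If $V\le0$, Lemma \ref{lem:high}(iii) gives $8f(1)\le\Psi(\tau)<2$. If $V>0$, then $\tau\ge\frac23$, and it gives $8f(1)\le1.54+V-0.84V^2<2$.

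\emph{Upper bound for PoSD.} Take $\gamma=\frac27$, $Q=\frac{36}7$, $\omega=\frac{20}{13}$. Then $\tau\in[\frac47,\frac87]$, $Qc=\frac34\tau$, and $v=1.3-0.4225\tau\in(0.8,1.3)$. By Lemma \ref{lem:high}(iii) and (ii),
\[
\gamma Qb\le\tfrac{80}{49}\big(\tfrac{10}7-\tfrac34\tau\big),\qquad\text{and}\qquad\gamma Qb\ge\tfrac{64}{49}\ \text{ if }\tau<\tfrac{16}{21}.
\]
The first bound gives $f(\frac{10}7)\ge(\frac{10}7-\frac34\tau)(10-5\tau)/343>0$. At $z=\frac47$, both terms in \eqref{eq:f1} are nonnegative if $\tau\ge\frac{16}{21}$. Otherwise, their sum is at least $-\frac4{147}+\frac{16}{49}>0$.

Finally, $1-v$ changes from negative to positive at $\tau_0=\frac{120}{169}<\frac{16}{21}$. To estimate $f(1)$, use the second bound on $[\frac47,\tau_0]$ and the first on $[\tau_0,\frac87]$. On each interval, this gives a convex quadratic majorant whose endpoint values are below $0.17<\frac9{49}$. Thus \eqref{eq:SC} holds with $\mu=\frac37$.
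\end{proof}

\subsection{Comparing cost}

With the operation counts of \cite[Section 4.6]{HM19}, a residual costs $63$ multiply-adds per grid point and the rest of IBSR(1) costs $41$. A second sweep with the $25$-point stencil of $S$ adds $26$. IBSR(2) thus attains $\mu=\frac13$ with $130$ operations, against the $166$ counted there for distributive relaxation with the same smoothing factor. IBSR(1) attains $\mu\le\frac37$ and $\mu=\frac12$ with $104$ operations, while one-sweep distributive relaxation attains $\frac{55}{89}$ and $\frac{65}{97}$ with $111$. This comparison concerns smoothing only. We make no claim about two-grid factors for these parameters.

\section{Multigrid convergence with exact BSR}\label{sec:exact}

From now on, $\alpha=\frac98$ and $\omega=1$ unless stated otherwise, so that $d=3$. For integers $\nu\ge2$, define
\begin{equation}\label{eq:rho}
\rho_\nu=\max_{0\le\xi\le1/2}\Big\{\xi\Big(1-\frac{4\xi}3\Big)^\nu+(1-\xi)\Big|\frac{1-4\xi}3\Big|^\nu\Big\}.
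\end{equation}
For even $\nu$, this is the classical two-grid factor for the one-dimensional Poisson problem with Jacobi weight $\frac23$ (cf.\ \cite[Chapter 2]{Ha}). The expression in braces is identically $\frac19$ for $\nu=2$. For $\nu=4$, it equals $[5-4(1-8\xi+8\xi^2)^2]/81$, so $\rho_4=\frac5{81}$. Taking $\xi=\frac14$ gives
\begin{equation}\label{eq:rholow}
\rho_\nu\ge\tfrac19\big(\tfrac23\big)^{\nu-2}\ge3^{-\nu}.
\end{equation}
We call PrSD with rediscretization and $\nu=2$ the \emph{exceptional case}. We put $\bar\rho=\frac3{25}$ in that case and $\bar\rho=\rho_\nu$ otherwise.

\subsection{Reduction to a symmetric problem}

As Braess and Sarazin observed for $C=0$ \cite{BS}, the result of an unweighted step does not depend on the old pressure. Here, the new error satisfies $3u'+B^Tp'=(3I-A)u$ and $Bu'=Cp'$. Hence $u'=\hat Su$, and the new residual is $(\hat Au',0)$, where
\[
\hat A=A+B^TC^{-1}B,\qquad\hat S=(3I+B^TC^{-1}B)^{-1}(3I-A).
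\]
Define $\hat A_H$ in the same way, and let $P$ be the velocity interpolation. After a relaxation step, the coarse-grid correction acts on the velocity error as $T=I-P\hat A_H^{-1}P^T\hat A$. The two-grid operator therefore has the same nonzero eigenvalues as $T\hat S^\nu$. Since $\hat A_H\ne P^T\hat AP$, negative eigenvalues must also be controlled.

Fix $\bt\in T^{\rm low}\setminus\{0\}$, and let $r_j=b_j/c_j$. In the basis $\bn_j,\bm_j$ ($0\le j\le3$), both $\hat A$ and $\hat S$ are diagonal. Their entries are $a_j$, $a_j+r_j$ and
\[
\lambda_j=\frac{3-a_j}3,\qquad\hat\lambda_j=\frac{3-a_j}{3+r_j},
\]
respectively. Also, $\hat A_H=a_HI+g_Hg_H^T/c_H$. Set
\[
\Lambda=|\hat S|^\nu,\qquad F=(\hat A\Lambda)^{1/2}P,\qquad H_\nu=\Lambda-F\hat A_H^{-1}F^T .
\]
Then $T\hat S^\nu$ has the same eigenvalues as $H_\nu\,{\rm sign}(\hat S)^\nu$, with ${\rm sign}(0)=1$. We shall prove that $-\bar\rho I\le H_\nu\le\rho_\nu I$.

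\subsection{Estimates for the low frequencies}

Put
\[
\xi=\frac{a_0}4,\quad D=1-2\xi,\quad\sigma=t_1+t_2=\frac{1-xy}2,\quad R=\frac\sigma{1-\sigma},\quad\Pi=t_1t_2=t_0t_3,\quad N_j=1-\frac{a_j}4 .
\]
In this subsection, we assume that $\xi<\frac12$. We have $\sum t_j=1$ and $t_3\le\min(t_1,t_2)$, and substitution gives
\[
1-\xi=t_0+\tfrac{t_3}3,\quad N_1=t_1+\tfrac{t_2}3,\quad N_2=t_2+\tfrac{t_1}3,\quad\xi=\sigma+\tfrac{2t_3}3,\quad D=t_0-\sigma-\tfrac{t_3}3 .
\]
Thus $0<N_1,N_2\le\sigma\le\xi$ and $\Pi\le\sigma^2/4<t_0^2/4$. With $a_*=4-a_0$, and since $x,y\in[0,1]$, it follows that
\begin{equation}\label{eq:ranges}
2<a_*\le a_1,a_2<4,\qquad\tfrac83\le a_3\le\tfrac{10}3,\qquad t_3^2\le\Pi/4 .
\end{equation}
The quantity $J=(g_H\cdot\bn_0)^2/a_H$ measures how far a divergence-free mode of the fine grid is from being divergence-free on the coarse grid.

\begin{lemma}\label{lem:geom}
We have $|g_H|^2\ge D^2a_H$, $J\le\frac{16}9\Pi R^2$ and $0<\hat\lambda_0\le\frac15$. Moreover, $\hat\lambda_0\le\frac16$ for PoSD, and also for PrSD when $\xi\ge\frac14$.
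\end{lemma}

\begin{proof}
By \eqref{eq:coarse}, $|g_H|^2/a_H$ is a weighted mean of $x^2(1+2y^2)/3$ and $y^2(1+2x^2)/3$. Both are at least $x^2y^2=(1-2\sigma)^2\ge D^2$.

Similarly, $a=\frac23[(1-x)(2+y)+(1-y)(2+x)]$ shows that $b_0/a_0$ is a weighted mean of
\begin{equation}\label{eq:mean}
\tfrac16(1+x)(2+y)=t_0+\tfrac{t_2}3\qquad\text{and}\qquad\tfrac16(1+y)(2+x)=t_0+\tfrac{t_1}3 .
\end{equation}
Thus $b_0\ge(1-\xi)a_0$ and $\hat\lambda_0\le(3-4\xi)/(3+(1-\xi)/\beta)$. This bound decreases with $\xi$, which gives the claims on $\hat\lambda_0$.

Let $\Delta=t_1-t_2=(y-x)/2$. Direct calculation gives
\[
\det(g_0,g_H)=\tfrac29\sin\theta_1\sin\theta_2\,\Delta\,(6\sigma-4t_3),\qquad 3a_H=4\sigma(3-4\sigma)+4\Delta^2 .
\]
Since $|\Delta|\le\sigma$, we have $\Delta^2/a_H\le R/4$. Also, $\sin^2\theta_1\sin^2\theta_2=16\Pi$ and $b_0\ge4\xi(1-\xi)\ge4\sigma(1-\sigma)$. Therefore
\[
J=\frac{\det(g_0,g_H)^2}{b_0a_H}\le\frac4{81}\cdot\frac{16\Pi\cdot36\sigma^2}{4\sigma(1-\sigma)}\cdot\frac R4=\frac{16}9\Pi R^2.\qedhere
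\]
\end{proof}

For $2<a<4$, let $\psi_\nu(a)=\rho_\nu/(\rho_\nu-|1-a/3|^\nu)\ge1$. In particular, $\psi_2(a)=1/((a-2)(4-a))$. Let $\eta_j=t_j^2a_j$ and $\eta_*=\eta_0\xi/(1-\xi)$. The next lemma provides the margin that absorbs $J$.

\begin{lemma}\label{lem:slack}
The quantity $\Sigma=\eta_*\psi_2(a_*)-\eta_1\psi_2(a_1)-\eta_2\psi_2(a_2)$ satisfies
\[
\Sigma\ge4\Pi\,\psi_2(a_*)\qquad\text{and}\qquad\Sigma\ge\Pi(1+16R^2).
\]
\end{lemma}

\begin{proof}
With sums over $j=1,2$, partial fractions give
\[
2\Sigma=\frac{t_0^2}D-\frac{t_0^2}{1-\xi}-\sum\frac{t_j^2}{N_j}-\sum\frac{t_j^2}{1-2N_j}.
\]
Here $t_0^2/(1-\xi)\le t_0$, and
\[
\sum\frac{t_j^2}{N_j}=\sigma-\Pi\Big(\frac1{3t_1+t_2}+\frac1{t_1+3t_2}\Big)\le\sigma-\frac\Pi\sigma .
\]
Next, $\frac1{1-2N_j}=\frac1D-\frac{2(\xi-N_j)}{D(1-2N_j)}$, where $\xi-N_1\ge\frac23t_2$ and $\xi-N_2\ge\frac23t_1$. Hence
\[
\sum\frac{t_j^2}{1-2N_j}\le\frac{\sigma^2-2\Pi}D-\frac{4\Pi}{3D}\sum\frac{t_j}{1-2N_j}.
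\]
By the Cauchy-Schwarz inequality, the last sum is at least $\sigma^2/(\sigma-2\sigma^2+\frac83\Pi)\ge3\sigma/(3-4\sigma)$. Since $(t_0^2-\sigma^2)/D\ge t_0+\sigma$, these estimates combine to give
\[
2\Sigma\ge\Pi\Big[\frac1\sigma+\frac1D\Big(2+\frac{4\sigma}{3-4\sigma}\Big)\Big].
\]
The bracket is at least $\frac1\xi+\frac2D=\frac1{\xi D}=8\psi_2(a_*)$, which proves the first claim.

Since $\sigma<\frac12$ and $D\le1-2\sigma$, the bracket is also at least $2+2Y/(1-R)$, where $Y=(3+R)(1+R)/(3-R)$. It remains to see that $Y\ge16R^2(1-R)$. For $R\le\frac35$, the inequality $(1-R)(3-5R)\ge0$ gives $Y\ge4R\ge16R^2(1-R)$. For $R\ge\frac35$, we have $Y\ge\frac{12}5>\frac{64}{27}\ge16R^2(1-R)$.
\end{proof}

\subsection{The two-grid convergence factor}

\begin{lemma}\label{lem:up}
$H_\nu\le\rho_\nu I$.
\end{lemma}

\begin{proof}
If $\xi\ge\frac12$, then $H_\nu\le\Lambda\le3^{-\nu}I$. So let $\xi<\frac12$, and suppose first that $\nu=2$ or $\xi\le\frac14$.

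Number the eight basis vectors by $i$, with $i=0$ for $\bn_0$. By \eqref{eq:rholow}, \eqref{eq:ranges} and Lemma \ref{lem:geom}, $\Lambda_i<\rho_\nu$ for $i\ne0$. We may thus assume that $\Lambda_0=\lambda_0^\nu>\rho_\nu$. Put $\varphi=F\bn_0$ and $G=\bn_0^T\hat A_H\bn_0$. For $z\in\mathbb R^8$, the Cauchy-Schwarz inequality gives $z^TF\hat A_H^{-1}F^Tz\ge(\varphi\cdot z)^2/G$ and
\[
\varphi_0^2z_0^2\le\Big(G+\sum_{i\ne0}\frac{\varphi_i^2}{\rho_\nu-\Lambda_i}\Big)\Big(\frac{(\varphi\cdot z)^2}G+\sum_{i\ne0}(\rho_\nu-\Lambda_i)z_i^2\Big).
\]
It therefore suffices to bound the first factor by $\varphi_0^2/(\Lambda_0-\rho_\nu)$, where $\varphi_0^2=\eta_0\Lambda_0$.

By \eqref{eq:cH}, $G\le\sum_{j=0}^3\eta_j+9J$. The $\bm_0$-entry of $\varphi$ is zero. For $j\ge1$, we have $|\hat\lambda_j|\le|\lambda_j|$ and $(a_j+r_j)|\hat\lambda_j|^\nu\le a_j|\lambda_j|^\nu$, because $1+r_j/a_j\le(1+r_j/3)^2$. Hence harmonic $j$ contributes at most $\eta_j(\psi_\nu(a_j)-1)$ to the sum in the first factor. It suffices, then, to show that
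\[
\sum_{j=1}^3\eta_j\psi_\nu(a_j)+9J\le\frac{\eta_0\rho_\nu}{\Lambda_0-\rho_\nu}.
\]
By \eqref{eq:rho}, $\xi(\Lambda_0-\rho_\nu)\le(1-\xi)(\rho_\nu-|1-a_*/3|^\nu)$, so the right side is at least $\eta_*\psi_\nu(a_*)$. By \eqref{eq:ranges}, $\eta_3\psi_\nu(a_3)\le\frac\Pi4\cdot\frac{10}3\cdot\frac98\le\Pi$. With Lemma \ref{lem:geom}, the claim reduces to
\begin{equation}\label{eq:goal}
\eta_*\psi_\nu(a_*)-\eta_1\psi_\nu(a_1)-\eta_2\psi_\nu(a_2)\ge\Pi(1+16R^2).
\end{equation}
For $\nu=2$, this is Lemma \ref{lem:slack}.

Now let $\xi\le\frac14$, so that $3\le a_*\le a_1,a_2$ and $R\le\frac13$. With $\zeta=(a-3)^2$ and $k_0=3^{-\nu}/\rho_\nu\le1$, the ratio
\[
\frac{\psi_2(a)}{\psi_\nu(a)}=\frac{1-k_0}{1-\zeta}+k_0\frac{1-\zeta^{\nu/2}}{1-\zeta}
\]
is nondecreasing in $\zeta$. Hence the left side of \eqref{eq:goal} is at least $\Sigma\,\psi_\nu(a_*)/\psi_2(a_*)\ge4\Pi\ge\Pi(1+16R^2)$.

Finally, let $\xi>\frac14$ and $\nu>2$. Then $|\hat S|\le\frac23I$, so the case $\nu=2$ and \eqref{eq:rholow} give
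\[
H_\nu=|\hat S|^{\nu/2-1}H_2|\hat S|^{\nu/2-1}\le\tfrac19\big(\tfrac23\big)^{\nu-2}I\le\rho_\nu I.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
$H_\nu\ge-\bar\rho I$.
\end{lemma}

\begin{proof}
Taking Schur complements, the claim is equivalent to $F^T(\Lambda+\bar\rho I)^{-1}F\le\hat A_H$. With $\chi(\lambda)=|\lambda|^\nu/(\bar\rho+|\lambda|^\nu)$, the left side is $\sum t_j^2X_j$, where
\[
X_j=a_j\chi(\lambda_j)\bn_j\bn_j^T+(a_j+r_j)\chi(\hat\lambda_j)\bm_j\bm_j^T .
\]
If $a_j\ge2$, then $r_j|\hat\lambda_j|^\nu\le3^{2-\nu}r_j/(3+r_j)^2\le3^{-\nu}\le a_j\bar\rho$, so $X_j\le a_jI$. Since $\sum t_j^2a_j=a_H$, it remains to prove, for $\xi<\frac12$, that
\begin{equation}\label{eq:psd}
t_0^2(a_0I-X_0)+g_Hg_H^T/c_H\ge0 .
\end{equation}

Let $\kappa=2$ for PrSD with the reduced operator, $\nu=2$ and $\xi<\frac14$, and let $\kappa=1$ otherwise. In all cases, $1/c_H\ge3\kappa/a_H$. We claim that, in the basis $\bn_0,\bm_0$,
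\[
a_0I-X_0\ge{\rm diag}(\Omega,-\kappa\Gamma),\qquad\Omega=\frac{4\xi^2}{1+\xi},\quad\Gamma=3-8\xi .
\]
The first entry follows from $\xi\lambda_0^\nu\le\bar\rho$. For the second, note that $a_0+r_0=(3-a_0)(1-\hat\lambda_0)/\hat\lambda_0$, so that
\[
(a_0+r_0)\chi(\hat\lambda_0)\le3-a_0\quad\Longleftrightarrow\quad\hat\lambda_0^{\nu-1}(1-2\hat\lambda_0)\le\bar\rho .
\]
When $\kappa=1$, the latter inequality follows from Lemma \ref{lem:geom}. Indeed, $5^{1-\nu}\le\rho_\nu$ for $\nu\ge3$, while $\lambda(1-2\lambda)$ increases on $[0,\frac14]$ and equals $\frac19$ at $\frac16$ and $\frac3{25}$ at $\frac15$. When $\kappa=2$, both inequalities would hold with $\frac3{25}$ in place of $\bar\rho=\frac19$. Passing to $\frac19$ multiplies $\chi$ by at most $\frac{27}{25}$, so $(a_0+r_0)\chi(\hat\lambda_0)-a_0\le\Gamma+\frac6{25}\le2\Gamma$. This proves the claim.

If $\xi\ge\frac38$, then \eqref{eq:psd} follows at once. Otherwise, consider the matrix $t_0^2\,{\rm diag}(\Omega,-\kappa\Gamma)+3\kappa g_Hg_H^T/a_H$. Its first diagonal entry is positive, and its determinant is $\kappa t_0^2\Omega$ times
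\[
\big[3|g_H|^2/a_H-t_0^2\Gamma\big]-3J(1+\kappa\Gamma/\Omega).
\]
The bracket is at least $3D^2-(1-\xi)^2\Gamma=\xi(\xi+2D^2)\ge\frac43\kappa\xi^2$. On the other hand, Lemma \ref{lem:geom} gives $3J\le\frac43\xi^4/(1-\xi)^2$, and
\[
1+\frac\Gamma\Omega=\frac{3-5\xi-4\xi^2}{4\xi^2}\le\frac{(1-\xi)^2}{\xi^2}.
\]
So the determinant is nonnegative, and \eqref{eq:psd} holds.
\end{proof}

We also need the behaviour near $\bt=0$. For later use, we allow inexact solves. Let $\beta_H=4\beta$ for rediscretization and $\beta_H=\frac19$ for the reduced operator.

\begin{lemma}\label{lem:zero}
Let $\nu=2$. Consider a sequence $\bt\to0$ along which $e_0\to e_*\in[0,1]$ and $e_1,e_2,e_3\to0$. Then the spectral radius of the two-grid symbol tends to
\[
\max\Big\{\tfrac19,\ (\beta_H-\beta)\big(2q-(\beta+\tfrac23)q^2\big)\Big\},\qquad q=\frac{1-e_*}{\beta+1/3}.
\]
\end{lemma}

\begin{proof}
On harmonic $0$ and on the coarse grid, use the basis consisting of $\bn_0/|\bt|$, $\bm_0$ and the pressure mode divided by $|\bt|$. Both $g_0$ and $g_H$ equal $\bt+O(|\bt|^3)$, and $a_0,a_H\sim|\bt|^2$. The bilinear forms $K_0$ and $K_H$ therefore tend to $1\oplus M_\beta$ and $1\oplus M_{\beta_H}$, where
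\[
M_\beta=\begin{pmatrix}0&1\\1&-\beta\end{pmatrix},\qquad M_\beta^{-1}=\begin{pmatrix}\beta&1\\1&0\end{pmatrix}.
\]
Interpolation into harmonic $0$ tends to the identity. Interpolation into the other harmonics is $O(|\bt|)$, because $t_j=O(|\bt|^2)$. By \eqref{eq:map}, the relaxation symbol on harmonic $0$ tends to $1\oplus Z$, where
\[
Z=\begin{pmatrix}1-q/3&-e_*/3\\q&e_*\end{pmatrix}.
\]
Hence the two-grid symbol has a block-diagonal limit. The blocks for $j\ge1$ are the squares of the exact relaxation symbols at $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$, and their largest spectral radius is $\frac19$. The block for $j=0$ is $0\oplus(M_\beta^{-1}-M_{\beta_H}^{-1})M_\beta Z^2$. It has rank at most one, and its trace is
\[
-(\beta_H-\beta)\,q\,(1-q/3+e_*)=-(\beta_H-\beta)\big(2q-(\beta+\tfrac23)q^2\big)\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:TG}
Consider exact BSR with $\alpha=\frac98$, $\omega=1$ and $\nu\ge2$, for PoSD or PrSD, with either coarse-grid operator. For PrSD with rediscretization and $\nu=2$, we have $\rho=\frac3{25}$. In all other cases,
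\[
\rho\le\rho_\nu,\quad\text{with equality for even }\nu .
\]
Moreover, for $\nu=2$, no choice of parameters in BSR or IBSR($k$) gives $\rho<\frac19$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:up} and \ref{lem:low} give $\rho\le\bar\rho$. In the exceptional case, Lemma \ref{lem:zero} with $e_*=0$ and $q=\frac{12}5$ gives $\rho\ge\frac3{25}$.

Now allow arbitrary parameters, and let $\theta_2=0$. Then $t_0=1-\xi$, $t_1=\xi$, $t_2=t_3=0$ and $a_1=4(1-\xi)$. The second velocity components of harmonics $0$ and $1$ span an invariant subspace. On it, the coarse-grid correction has rank one and diagonal entries $\xi$ and $1-\xi$. The two-grid symbol therefore has the eigenvalue
\[
\xi(1-4\gamma\xi)^\nu+(1-\xi)\big(1-4\gamma(1-\xi)\big)^\nu,\qquad0<\xi\le\tfrac12 .
\]
For $\gamma=\frac13$ and even $\nu$, this gives $\rho\ge\rho_\nu$. For $\nu=2$, the two endpoints give $\rho\ge\max\{(1-4\gamma)^2,(1-2\gamma)^2\}\ge\frac19$.
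\end{proof}

\begin{remark}
The sampled factors in \cite{HM19} for $\nu=2$ and $4$, computed at nearby parameters, are $0.111$ and $0.062$. These agree with $\rho_2=\frac19$ and $\rho_4=\frac5{81}$.
\end{remark}

\subsection{The $W$-cycle}

Consider a hierarchy of periodic grids with rediscretized operators and an exact solve on the coarsest grid. We measure errors in the norm
\[
\|(u,p)\|_*^2=\|u\|_{\hat A}^2+\|p-C^{-1}Bu\|_C^2 .
\]
After an exact BSR step, this equals $\|u\|_A^2+\|p\|_C^2$. The recursion in the following proof is the standard one for symmetric problems (cf.\ \cite[Chapter V]{Br}).

\begin{theorem}\label{thm:W}
For PoSD and PrSD, $m\ge1$ and any number of levels, the $W(m,m)$-cycle with rediscretization and exact BSR ($\alpha=\frac98$, $\omega=1$) has contraction number at most
\[
\delta_m=\frac{\rho_{2m}}{1-\rho_{2m}}
\]
in $\|\cdot\|_*$. In particular, $\delta_1=\frac18$ and $\delta_2=\frac5{76}$.
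\end{theorem}

\begin{proof}
In the variables $(u,\,p-C^{-1}Bu)$, a relaxation step is ${\rm diag}(\hat S,0)$. By induction, the cycle is ${\rm diag}(E,0)$, where
\[
E=E_{TG}+\hat S^mPE_H^2\hat A_H^{-1}P^T\hat A\hat S^m,\qquad E_{TG}=\hat S^mT\hat S^m .
\]
Here, $E_H$ is the corresponding operator on the next coarser grid, and is zero on the coarsest. The operator $E$ is self-adjoint in the $\hat A$ inner product.

By Lemmas \ref{lem:up} and \ref{lem:low}, the spectrum of $E_{TG}$ lies in $[-\bar\rho,\rho_{2m}]\subset[-\delta_m,\rho_{2m}]$. This includes the three high harmonics of $\bt=0$, on which $T=I$. If $\|E_H\|_{\hat A_H}\le\delta_m$, then, in the $\hat A$ inner product,
\[
-\delta_mI\le E_{TG}\le E\le(1-\delta_m^2)E_{TG}+\delta_m^2\hat S^{2m}\le\big((1-\delta_m^2)\rho_{2m}+\delta_m^2\big)I=\delta_mI.\qedhere
\]
\end{proof}

\section{Multigrid convergence with inexact BSR}\label{sec:inexact}

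\subsection{Jacobi sweeps on the Schur complement}

For every fixed $k$, $e\to1$ as $\bt\to0$. Many Jacobi sweeps therefore need not behave like an exact solve.

\begin{theorem}\label{thm:limit}
Let $\alpha=\frac98$, $\omega=1$ and $\nu=2$, and fix $w$ with $0<w<2/\max_{\bt}s$. The two-grid factor $\rho^{(k)}$ of IBSR($k$) satisfies
\[
\lim_{k\to\infty}\rho^{(k)}=\begin{cases}
3/17&\text{for PoSD with rediscretization},\\
1/3&\text{for PrSD with rediscretization},\\
1/9&\text{for PoSD and PrSD with the reduced operator}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The second expression in Lemma \ref{lem:zero} is largest at $q=1/(\beta+\frac23)$, that is, at $e_*=1/(3\beta+2)\in(0,1)$. Its maximum is $(\beta_H-\beta)/(\beta+\frac23)$. This equals $\frac3{17}$ or $\frac13$ with rediscretization, and $\frac5{51}$ or $\frac1{27}$ with the reduced operator. The claimed limit is thus the largest value occurring in Lemma \ref{lem:zero}. Choosing $\bt_k\to0$ with $ws(\bt_k)=1-e_*^{1/k}$ shows that the limit inferior is at least this value.

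Conversely, take any sequence $\bt_k\in T^{\rm low}\setminus\{0\}$, and any subsequence along which $\bt_k$ and $e_0$ converge. If $\bt_k\to0$, Lemma \ref{lem:zero} applies. Otherwise, $e_j\to0$ for all four harmonics, and the symbols converge to that of exact BSR. By Theorem \ref{thm:TG} and continuity, its spectral radius is at most $\bar\rho$, which does not exceed the claimed limit. This bounds the limit superior.
\end{proof}

With the reduced operator, a number of Jacobi sweeps independent of $h$ thus brings the two-grid factor within any given tolerance of the optimum. With rediscretization, the limits are close to the factors $0.167$ and $0.319$ computed in \cite{HM19} for two sweeps at nearby parameters.

\subsection{Inner solves of uniform accuracy}

The loss in Theorem \ref{thm:limit} does not occur when the inner solver is accurate at all frequencies, as is intended with the inner multigrid cycles used in \cite{HM19}.

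\begin{theorem}\label{thm:eps}
In the setting of Theorem \ref{thm:W}, replace $S^{-1}$ on each level by a linear map $N$ with $\|I-NS\|_S\le\varepsilon$. There are $\varepsilon_m,C_m>0$, depending only on $m$, such that the $W(m,m)$-cycle has contraction number at most $\delta_m+C_m\varepsilon$ whenever $\varepsilon\le\varepsilon_m$.
\end{theorem}

\begin{proof}
All constants below are independent of the level. Since $\|C^{-1}Bu\|_C\le\|u\|_{\hat A}$, the norm $\|(u,p)\|_*$ is equivalent to $\|u\|_{\hat A}+\|p\|_C$. The representation \eqref{eq:mean} of $b/a$ holds at every frequency and gives $b\le a\le24c$. Hence $C\le S\le9C$ and $\hat A\le28I$.

Let $\mathcal S$ denote an exact step, with resulting pressure error $p'$. The inexact step differs from it by $(-B^Tz/3,z)$, where $z=(I-NS)(p-p')$. The two operators therefore differ by $O(\varepsilon)$ in $\|\cdot\|_*$.

The full interpolation $\mathcal P$ is uniformly bounded. For the pressure, $\sum t_j^2c_j\le a_H/12\le c_H$. For the velocity, $r_j\le12a_j$ when $j\ge1$. Moreover, $g_0-g_H=O(|\bt|^3)$, and $c_0$, $c_H$, $a_H$ are comparable to $|\bt|^2$. Hence $P^T\hat AP\le{\rm const}\cdot\hat A_H$.

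In the variables of the proof of Theorem \ref{thm:W}, the form $K$ is ${\rm diag}(\hat A,-C)$. So $\mathcal P^*=K_H^{-1}\mathcal P^TK$ has the same norm as $\mathcal P$, and
\[
\|\mathcal P^*\mathcal S^m\|_*^2=\|\mathcal S^m\mathcal P\|_*^2=\|\hat S^{2m}-E_{TG}\|_{\hat A}\le\tfrac98 .
\]
The exact cycle is $\mathcal E=\mathcal S^m(I-\mathcal P\mathcal P^*)\mathcal S^m+\mathcal S^m\mathcal P\mathcal E_H^2\mathcal P^*\mathcal S^m$, with $\|\mathcal E_H\|_*\le\delta_m\le\frac18$. Suppose that the exact and inexact coarse cycles differ in norm by $\zeta\le\frac18$. Then the fine cycles differ by at most
\[
C'\varepsilon+\tfrac98\big(\tfrac14+\zeta\big)\zeta\le C'\varepsilon+\tfrac12\zeta,
\]
where $C'$ depends only on $m$. Induction gives the result with $C_m=2C'$ and $\varepsilon_m=1/(16C')$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For both stabilized $Q_1-Q_1$ discretizations, two Jacobi sweeps on the Schur complement are necessary and sufficient to retain the optimal smoothing factor $\frac13$ of exact BSR. For exact BSR with $\alpha=\frac98$ and $\omega=1$, we have determined the two-grid factors for all even numbers of relaxation steps, and obtained $W$-cycle bounds close to them. For the same parameters and $(1,1)$-cycles, the limit of many Jacobi sweeps is strictly worse than an exact solve under rediscretization, but is optimal with the reduced coarse-grid stabilization. We have not determined the exact one-sweep optimum for PoSD or the best two-grid factor for a fixed small $k$, and the analysis does not cover Dirichlet boundary conditions.

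\end{document}
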